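# Linear Programming on a Blackboard with O(s + L) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraints of an optimization problem are often held by many parties. We show that $s$ parties can solve a linear program of fixed dimension with $L$-bit coefficients by writing $O(s+L)$ bits on a shared blackboard. The protocol is deterministic, its cost is optimal, and it settles a problem of Vempala, Wang and Woodruff (2020). It carries the multi-line search of Nelson et al. (2010) from lines to convex sets, and optimizes over $s$ such sets with $O(s+\log(1/\epsilon))$ separation queries in total. In growing dimension $d$ we prove an $\Omega(sd)$ lower bound, which separates linear programs from linear systems.

## 1 INTRODUCTION

Many tasks call for the cheapest point that satisfies constraints stored in different places. Suppose $s$ sites hold labeled examples and want a single linear classifier that fits them all. A cutting-plane method proposes a candidate, asks each site whether it objects, and refines the candidate. Every bit of precision then costs a poll of all the sites, although most sites have nothing to say in most polls.

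Vempala, Wang and Woodruff (2020) asked whether this product can be avoided. For linear programs of fixed dimension with $L$-bit coefficients in the blackboard model, they proved an upper bound of $\tilde O(sL)$ and a lower bound of $\tilde\Omega(s+L)$. They matched the lower bound when every constraint is placed on a random party, and left open whether that assumption can be removed. We remove it, together with the logarithmic factors and the use of randomness. The complexity is $\Theta(s+L)$.

Our bounds are polynomial in the dimension $d$. With $L'=L+\log_2 d$, we obtain:

- a deterministic protocol using $O\big(d^3\log(2d)\,(s+d^2L')\big)$ bits;
- a zero-error randomized protocol using $O\big(sd\log(2s)+d^3L'\log(2d)\big)$ expected bits;
- a randomized lower bound of $\Omega(sd)$ bits when $L\ge C(d+\log s)$, for an absolute constant $C$.

The method comes from classifier evasion. Nelson et al. (2010) must find the least of many hidden thresholds. Their multi-line search runs one bisection for all of them, advances it without consulting most of them, and uses convexity to reuse old answers. It then prunes the directions that can no longer matter. Pruning is not available to us, because a party that accepts one candidate may reject the next. Instead we let a shared search run on partial answers and output a *centerpoint* of its candidates. We arrange that this point lies in the convex hull of the candidates each party accepted.

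**Related Work.** In one dimension the problem is to find the largest of $s$ numbers, which Gao et al. (1993) do with $\Theta(s+L)$ bits. In general dimension, Vempala et al. give a center-of-gravity protocol that polls all parties for every cut. They also implement the algorithm of Clarkson (1995) with $\tilde O(sd+d^4L)$ bits. That bound hides a factor $\log n$ for $n$ constraints, and $\log n$ can be of order $dL$. Ghadiri et al. (2024) improve the bounds for well-conditioned programs in the coordinator model, Assadi et al. (2019) study the number of rounds, and Braverman et al. (2019) treat two parties.

Applying Clarkson's reweighting to whole parties is a natural route to an almost additive bound, at the price of randomness and factors of $\log s$. Choo et al. (2026) take this route for one halfspace per party under membership queries. In fixed dimension they use $O((s+\log\frac1\epsilon)\log s)$ queries with randomness and $O(s^2+s\log\frac1\epsilon)$ without. The derandomization of Chazelle and Matoušek (1996) requires bounded VC dimension, which arbitrary convex sets lack. We apply $\epsilon$-nets to the candidates instead of the constraints.

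We borrow several ingredients. Cutting through centroids is classical (see Bertsimas and Vempala, 2004), and searching below a moving cost level resembles the level method of Lemaréchal et al. (1995). Rounding cuts in isotropic position is due to Vempala et al. Our randomized protocol uses Clarkson's weights, and our lower bound adapts the pointer-chasing argument of Nisan and Wigderson (1993).

## 2 PROBLEM SETUP

### 2.1 Communication Cost

In the *blackboard model*, $s$ parties write bits that everyone can read. The board and any public coins determine who writes next and what the output is. The cost is the number of bits written, and local computation is free.

An instance of $\mathrm{LP}(s,d,L)$ has a public objective $c\in\mathbb Z^d$, and each party holds any number of constraints $a\cdot x\le b$. All coefficients are integers of absolute value at most $2^L$, with $L\ge1$. The parties must output an exact minimizer of $c\cdot x$, or report that the program is infeasible or unbounded.

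### 2.2 Convex Programs and Queries

In a *convex program*, party $i$ holds a closed convex set $K_i\subseteq\mathbb R^d$. We write $K=[0,1]^d\cap\bigcap_iK_i$. The *cost* of a point $x$ is $c\cdot x$, where $c$ is public and $\|c\|_1\le1$. The accuracy is $\epsilon=2^{-\Lambda}$ for an integer $\Lambda\ge2$. To *solve* the program is to output $z\in K$ with $c\cdot z\le\min_Kc\cdot x+\epsilon$, or to report correctly that $\operatorname{vol}K<\epsilon^d$.

A *query* presents one point $x$ to one party $i$. The party *accepts* if $x\in K_i$. Otherwise it *rejects* and returns a vector $g\ne0$ such that $g\cdot(u-x)\le0$ for all $u\in K_i$.

### 2.3 Geometric Tools

We use three standard facts.

**Fact 2.1** (Rado, 1946). Every multiset of $n$ points in $\mathbb R^d$ has a *centerpoint* $z$ in its convex hull: each closed halfspace containing $z$ contains at least $n/(d+1)$ of the points.

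**Fact 2.2** (Haussler and Welzl, 1987; Blumer et al., 1989). Take a distribution on a finite set and a family of subsets of VC dimension at most $v$. Except with probability $p$, a sample of $O(\alpha^{-1}(v\log\frac2\alpha+\log\frac1p))$ independent draws meets every member of measure at least $\alpha$.

**Fact 2.3** (Grünbaum, 1960; Kannan et al., 1995; Lovász and Vempala, 2007). Suppose the uniform distribution on a convex body $S\subset\mathbb R^d$ has mean zero and identity covariance. Then $\|u\|_2\le d+1$ on $S$. For a unit vector $g$ and $a\ge0$, the halfspace $\{g\cdot u\le a\}$ contains at most a fraction $1-1/e+a$ of the volume of $S$.

## 3 OPTIMIZATION OVER MANY CONVEX SETS

We first build a search that makes progress however its candidates are answered. We then decide which parties see each candidate, and finally turn to exact linear programs.

### 3.1 A Shared Search for Convex Programs

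The search keeps a polytope $P\supseteq K$. Its least cost $\ell(P)=\min_Pc\cdot x$ is a lower bound on the optimum. Each candidate is the centroid of $S=P\cap\{c\cdot u\le t\}$ for a level $t>\ell(P)$. Since $t$ may later rise, a rounded cut must be valid on all of $P$.

**Lemma 3.1.** *Let $\beta=\lceil d\log_2(120(d+1))\rceil+1$. For every full-dimensional $P$ and every $t>\ell(P)$ there is a list of fewer than $2^\beta$ halfspaces, called cuts, with two properties. Each cut contains at most $3/4$ of the volume of $S$. If party $i$ rejects the centroid of $S$, its answer identifies a cut that contains $P\cap K_i$.*

*Proof.* Choose affine coordinates in which $S$ satisfies the hypothesis of Fact 2.3. Let $\kappa$ be the affine function obtained from the cost by subtracting $\ell(P)$ and dividing by $t-\ell(P)$. Let $o\in S$ be a cheapest point of $P$. If $u\in P$ and $\kappa(u)>1$, then $o+(u-o)/\kappa(u)\in S$. It follows that
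$$\|u\|_2\le2(d+1)(1+\kappa(u))\qquad\text{for all }u\in P.$$

Take a $\frac1{40(d+1)}$-net of the unit sphere with at most $(120(d+1))^d$ points. For each net point $\tilde g$, list the halfspace $\{u:\tilde g\cdot u\le(1+\kappa(u))/20\}$. Within $S$ this lies in $\{\tilde g\cdot u\le1/10\}$, so Fact 2.3 gives the first property.

A rejection gives a unit vector $g$ with $g\cdot u\le0$ on $K_i$. For the nearest net point $\tilde g$ and every $u\in P\cap K_i$, we have $\tilde g\cdot u\le\|u\|_2/(40(d+1))\le(1+\kappa(u))/20$. ∎

Algorithm 3.2 runs for $M=80(\Lambda+2)$ *batches* of $q$ steps, so it has $N=qM$ steps. At each step it *offers* a point. The reply is either *pass* or a listed cut that contains $K$. A pass need not mean that the point is feasible. The search keeps halving its scale $h$, and doubles it only when a cut proves that it aimed too low.

**Algorithm 3.2** Shared Search

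```
P ← [0,1]^d;  r ← ℓ(P);  h ← 1
for τ = 1, …, N
    offer the centroid of S = P ∩ {c·u ≤ r + 2h}
    if the reply is a cut H
        if P ∩ H has a point of cost less than r + h
            P ← P ∩ H                                      (ordinary cut)
        else
            P ← P ∩ {c·u ≥ r + h};  r ← r + h;  h ← 2h     (raise)
        if vol P < ε^d, halt and report vol K < ε^d
    if q divides τ
        r ← ℓ(P);  h ← h/2                                 (end of batch)
return ℓ* = ℓ(P)
```

Call an offer *expensive* if its cost exceeds $\ell^*+\epsilon$.

**Lemma 3.3.** *For any replies, Algorithm 3.2 maintains $K\subseteq P$ and receives at most $9dM$ cuts. If it does not halt early, at most $N/16$ of its offers are expensive.*

*Proof.* An ordinary cut preserves $K\subseteq P$. So does a raise, since then every point of $P\cap H\supseteq K$ costs at least $r+h$. Until the search halts we have $r\le\ell(P)<r+h$, with $r=\ell(P)$ just after a raise.

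Costs on the cube span at most $1$, so a raise that does not halt the search starts from $h\le1$. Hence $h$ is always a power of two in $[2^{-M},2]$, and there are at most $M+1$ such raises.

To count ordinary cuts we follow $\operatorname{vol}S$.

- An ordinary cut multiplies it by at most $3/4$.
- The end of a batch lowers the level, so it does not increase the volume.
- After a raise from scale $h$, the old level is $h$ above the new $\ell(P)$ and the new level is $4h$ above it. Shrinking the new $S$ by a factor $4$ toward a cheapest point therefore maps it into the old $S$. So a raise multiplies the volume by at most $4^d$.

Shrinking $P$ by a factor $2^M$ toward a cheapest point maps it into $S$. Thus $\operatorname{vol}S\ge2^{-d(M+\Lambda)}$ until the search halts. The number of ordinary cuts that do not halt it is at most
$$\frac{d(3M+\Lambda+2)}{\log_2(4/3)}\le7.3\,dM .$$
Adding the raises and one final cut gives at most $9dM$.

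For the last claim, consider $r-h$. A raise leaves it unchanged, and the end of a batch increases it by at least $h/2$. Let $r_j,h_j$ be the values just before the update that ends batch $j$. Every offer in that batch costs at most $r_j+2h_j$, and $\ell^*\ge r_j$. If the batch has an expensive offer, then $2h_j>\epsilon$. So $h_j$ is one of the $\Lambda+2$ values $2^{-\Lambda},\dots,2$.

Suppose five later batches end at the same scale $h_j$. Then the final value of $r-h$, and hence $\ell^*$, is at least
$$r_j-h_j+6\cdot h_j/2=r_j+2h_j .$$
In that case batch $j$ has no expensive offer. At most $5(\Lambda+2)=M/16$ batches therefore contain one. ∎

#### 3.1.1 Deterministic Lazy Querying

Take $q=36d$, so that $N=O(d\Lambda)$ and at most $N/4$ replies are cuts. Let $D=17(d+1)$, and let $w_0\ge1$ be the power of two in $(N/(2D),N/D]$.

Each party divides time into consecutive *windows*. A public table gives a list of $m$ steps inside the window for every party, every starting step and every power-of-two length up to $w_0$. We choose $m$ and the table below. A party is queried only at its listed steps. Its last window may extend past the end of the search, and such steps count as not passed.

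A window of length $w$ *fails* if some closed halfspace contains the offers of at least $w/D$ passed steps of the window, and none of the passed steps with offers in that halfspace is listed. Otherwise the window *succeeds*. Failure depends only on the table and the replies. A window of length $1$ cannot fail.

**Algorithm 3.4** Windowed Search

```
every party starts with a window of length w0
run Algorithm 3.2; at each step
    query the parties whose current list contains this step
    reply pass if none rejects, otherwise with the first rejecter's cut
when a party's window of length w ends, its next window has length
    w/2   if the window failed
    2w    if w < w0 and its last D windows had length w and succeeded
    w     otherwise
return a centerpoint of the offers that passed and are not expensive
```

**Lemma 3.5.** *The failed windows of a party have total length at most $6N/D$. A party that has had $f$ failures has opened at most $3D+2Df$ windows.*

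*Proof.* The windows of a party have total length at most $N+w_0\le2N$. The first failures at the various lengths contribute at most $2w_0\le2N/D$.

Between two failures at length $w$ there is a doubling from $w/2$ to $w$. It was earned by successful windows of total length $Dw/2$, and we charge the later failure to those windows. No window is charged twice. So the remaining failures contribute at most $(2/D)\cdot2N$, which proves the first claim.

At most $N/w_0+1\le3D$ windows have length $w_0$. There are no more doublings than failures, so the length has changed at most $2f$ times. Each maximal run of windows of one length below $w_0$ begins with a change and has at most $D$ windows. ∎

**Theorem 3.6.** *For every table, Algorithm 3.4 solves the convex program. There is a table, depending only on $s$, $d$, $\Lambda$ and $c$, with which it uses $O\big(d^3\log(2d)\,(s+d\Lambda)\big)$ queries on every input. It can be run on a blackboard with the same order of bits.*

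*Proof.* We begin with correctness. An early halt is correct because $K\subseteq P$. Otherwise, by Lemma 3.3, at least $N-N/4-N/16\ge N/2$ offers passed and are not expensive. Their centerpoint $z$ lies in the cube and costs at most $\ell^*+\epsilon$.

Suppose $z\notin K_i$. Then some closed halfspace $H$ contains $z$ and is disjoint from $K_i$. Party $i$ accepted the offer at every passed step on its lists, so none of those offers lies in $H$. A successful window of length $w$ therefore has fewer than $w/D$ passed offers in $H$. By Lemma 3.5, the total number of passed offers in $H$ is at most
$$\frac{2N}D+\frac{6N}D<\frac N{2(d+1)} .$$
This contradicts Fact 2.1. Hence $z\in K$. Since $K\subseteq P$, the value $\ell^*$ is at most the optimum, so $z$ solves the program.

We now choose the table. Fill each list with $m$ independent uniform steps of its window. A *history* is a complete sequence of replies to Algorithm 3.2. There are at most $2^{\beta N}$ histories, and each determines all the offers. A history does not record which party made a cut, so this count does not depend on $s$.

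Fix a history before drawing the table. In any window, the sets of passed steps cut out by halfspaces form a family of VC dimension at most $d+1$. By Fact 2.2, some $m=O(d^2\log(2d))$ makes the failure probability of a window at most
$$p=2^{-\beta-1}/(5eD).$$

Examine the windows party by party, in time order. Each uses a new table entry, so each fails with conditional probability at most $p$. Put $F=N+s$. By Lemma 3.5, an $F$-th failure would have to occur among the first $3Ds+2DF\le5DF$ windows examined. Its probability is at most
$$\binom{5DF}{F}p^F\le(5eDp)^F=2^{-(\beta+1)F}.$$
By a union bound, with probability at least $1-2^{-F}$ the table gives fewer than $F$ failures for *every* history. Fix such a table.

Any execution follows some history. It therefore opens at most $5DF$ windows and makes at most $5DFm=O(d^3\log(2d)(s+d\Lambda))$ queries. On a blackboard each query takes one bit and each cut takes $\beta$ bits. The cuts add $O(d^2\Lambda\log(2d))$ bits. ∎

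In fixed dimension, Theorem 3.6 uses $O(s+\log(1/\epsilon))$ queries. Once $s\ge\log(1/\epsilon)$, the average party is consulted only a constant number of times.

#### 3.1.2 Randomized Querying

Randomness improves the dependence on $d$, at the price of a factor $\log s$.

**Theorem 3.7.** *A zero-error randomized algorithm solves the convex program with $O(sd\log(2s)+d^2\Lambda)$ expected queries. On a blackboard it uses $O(sd\log(2s)+d^2\Lambda\log(2d))$ expected bits.*

*Proof.* Set
$$\delta=\frac1{8(d+1)},\qquad R=\lceil\delta^{-1}\log_2(2s)\rceil,\qquad q=\max\{288d/\delta,\ \lceil R/M\rceil\}.$$
Let $n=\lfloor N/R\rfloor$, so that $n\ge1$ and $N\le2Rn$.

Give every party weight $1$ and run Algorithm 3.2. Answer each step by querying one party, drawn in proportion to the weights. Call an offer *popular* if the parties that would reject it hold at most a fraction $\delta$ of the weight at the time it is made.

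The first $Rn$ steps form $R$ rounds of $n$ steps. After each round, choose one of its $\lceil n/2\rceil$ cheapest offers uniformly and *audit* it by querying every party. If it is popular, double the weights of the parties that reject it. At the end, if at least $R/2$ audited offers are popular and not expensive, output their centerpoint. Otherwise start again.

The total weight never exceeds $s(1+\delta)^R$. So the number of popular audited offers that any one party rejects is at most
$$\log_2s+\delta R\log_2e<4\delta R=\frac R{2(d+1)} .$$
As in Theorem 3.6, the centerpoint lies in every $K_i$, and any output is correct.

An unpopular offer draws a cut with conditional probability more than $\delta$. By Lemma 3.3, the expected number of unpopular offers is at most $9dM/\delta\le N/32$. Each is audited with probability at most $2/n$. The expected number of unpopular audited offers is thus at most $R/8$, and with probability at least $1/2$ there are at most $R/4$.

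If an audited offer is expensive, so are at least $n/2$ offers of its round. This happens in at most $(N/16)/(n/2)\le R/4$ rounds. Each attempt therefore finishes with probability at least $1/2$. An attempt uses at most $N+sR$ queries and $9dM$ cuts of $\beta$ bits each. ∎

### 3.2 Exact Linear Programs

We use the standard passage from an approximate solution to an optimal vertex (see Schrijver, 1986), and check that it keeps the cost additive.

**Theorem 3.8.** *Let $L'=L+\log_2d$. The problem $\mathrm{LP}(s,d,L)$ has a deterministic protocol with $O\big(d^3\log(2d)(s+d^2L')\big)$ bits, and a zero-error protocol with $O\big(sd\log(2s)+d^3L'\log(2d)\big)$ expected bits. For fixed $d$, the deterministic cost is $O(s+L)$.*

*Proof.* Let $\Delta=(d2^L)^d$. This bounds every determinant of order at most $d$ formed from the coefficients. It also bounds the $\ell_1$ norms of $c$ and of every constraint vector $a$.

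By Cramer's rule, a feasible program has a feasible point in $[-\Delta,\Delta]^d$, and a finite optimum is attained there. If the program is unbounded, its optimum over $[-\rho,\rho]^d$ is convex in $\rho\ge\Delta$ and tends to $-\infty$, so it is strictly decreasing. It therefore suffices to solve the program with box constraints added, once for $\rho=\Delta$ and once for $\rho=2\Delta$.

Relax every right-hand side, including those of the box, by $\sigma=\Delta^{-7}$. If the boxed program is feasible, the relaxed polytope contains a cube of side $2\sigma/\Delta$. Map the relaxed box, whose side is at most $6\Delta$, onto the unit cube. Apply Theorem 3.6 or 3.7 with objective $c/\Delta$ and with $\epsilon$ the largest power of two not exceeding $\sigma/(6\Delta^2)$. Then $\Lambda=O(dL')$. A report of small volume proves infeasibility. Otherwise we obtain a public point $x$ of the relaxed polytope whose objective value is within $\sigma$ of the relaxed optimum.

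Next we move $x$ to a vertex. Keep a list of linearly independent constraints that are tight at $x$, initially empty. While it has fewer than $d$ members, choose a public $u\ne0$ orthogonal to them with $c\cdot u\le0$. Move along $u$ until a relaxed constraint with $a\cdot u>0$ is tight, and add that constraint to the list.

To find this constraint, rank all $2^{O(dL)}$ possible constraints, including those of the box, by when the ray meets them. The ranking is public, and we need the least rank held by any party. The protocol of Gao et al. (1993) finds the minimum of $s$ integers of $k$ bits deterministically with $O(s+k)$ bits. The $d$ moves therefore cost $O(sd+d^2L)$ bits.

Let $\tilde x$ be the resulting vertex, and let $x^*$ solve the same $d$ equations without the relaxation. The entries of the inverse matrix are at most $\Delta$ in absolute value, so $\|x^*-\tilde x\|_\infty\le\Delta^2\sigma$. Thus $x^*$ violates any constraint by at most $\sigma+\Delta^3\sigma<\Delta^{-2}$. Its coordinates have a common denominator of at most $\Delta$, so it is feasible.

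In the same way, $c\cdot x^*$ exceeds the optimum of the boxed program by less than $\Delta^{-2}$. Both numbers are rationals with denominators at most $\Delta$, so they are equal. ∎

#### 3.2.1 Lower Bound

Here protocols may be randomized and may err with probability $1/3$. Two simple arguments give $\Omega(s+L)$.

First, one party can force any of $2^L$ optimal values, so $\Omega(L)$ bits are needed. Second, let the objective be $x_1$ and let everyone hold $x_1\ge0$. In a $B$-bit protocol, some party writes with probability at most $B/s$. Giving that party $x_1\ge1$ changes the answer, so $B\ge s/3$.

The same arguments with the sets $\{x_1\ge a\}$, $a\le1/2$, show that convex programs need $\Omega(s+\Lambda)$ queries. Hence Theorems 3.6 and 3.8 are optimal in every fixed dimension. We now show that the coefficient of $s$ must grow with $d$.

**Theorem 3.9.** *There is an absolute constant $C$ such that $\mathrm{LP}(s,d,L)$ requires $\Omega(sd)$ bits whenever $L\ge C(d+\log_2s)$.*

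*Proof.* We may assume $d\ge3$ by the bound above. We may also assume $s\ge2^{11}$, since one party can force any of $2^d$ solutions. Let $k=\lfloor d/3\rfloor$ and $Q=(2^ks)^{C_1}$ for a large integer constant $C_1$.

*The inputs.* For $j\in[k]$ and $v\in[Q]$, draw a column $X_{j,v}\in\{0,\dots,Q\}^s$, and give its $i$-th entry to party $i$. All entries are independent. Each is $0$ with probability $1-1/s$ and is otherwise uniform on $[Q]$. Let $\nu$ be the law of a column, and let $X_{>j}$ denote all columns with first index greater than $j$.

Starting from $v_0=1$, put $Y_j=X_{j,v_{j-1}}$. Let $O_j$ be the set of *owners*, the parties with a nonzero entry in $Y_j$. If $O_j\neq\emptyset$, let $v_j$ be the largest entry of $Y_j$. Otherwise draw $v_j$ uniformly and independently from $[Q]$. The $Y_j$ are independent with law $\nu$, so the event $G$ that every $O_j$ is nonempty has probability at least $2^{-k}$.

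*The program.* Use variables $u_j,w_j,z_j$ for $j\in[k]$, and constants $u_0=w_0=1$ and $z_0=0$. Write $\phi_{j,v}=w_j-2vu_j+v^2$ and $\Gamma=2Q^2$. We minimize $z_k$. Party 1 holds
$$\phi_{j,v}\ge0,\qquad z_j\ge\Gamma z_{j-1}+w_j\qquad(j\in[k],\ v\in[Q]).$$
In addition, a party with a nonzero entry $y$ in $X_{j,v}$ holds $u_j\ge y-Q\phi_{j-1,v}$. All coefficients are at most $2Q^3$ in absolute value, and $2Q^3\le2^L$ for a suitable $C$.

Assume $G$. Taking $u_j=v_j$ and $w_j=v_j^2$ gives $\phi_{j,v}=(v-v_j)^2$. This choice is feasible with value $V=\sum_j\Gamma^{k-j}v_j^2$.

For any feasible point put $e_j=\phi_{j,v_j}\ge0$, so that $e_0=0$. The holder of the largest entry of $Y_j$ forces $u_j\ge v_j-Qe_{j-1}$. Therefore
$$w_j-v_j^2=e_j+2v_j(u_j-v_j)\ge e_j-\Gamma e_{j-1}.$$
Summing with weights $\Gamma^{k-j}$ gives $z_k\ge V+e_k\ge V$. The optimum is thus $V$, and $V\bmod\Gamma=v_k^2$.

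Let $T=\lfloor s/2^{11}\rfloor$ and $B=\lfloor Tk/2\rfloor$, and suppose that $B$ bits suffice. After fixing the coins and padding, we have a deterministic protocol of exactly $B$ bits that outputs $v_k$ with probability at least $\frac23\,2^{-k}$. We show that this is impossible.

*Phases.* Let $\tau_0=0$. Let $\tau_j$ be the least $t\ge\tau_{j-1}$ such that $t=B$ or bit $t+1$ is written by a member of $O_j$. Phase $j$ consists of bits $\tau_{j-1}+1,\dots,\tau_j$. With $F_0$ empty, define
$$E_j=(F_{j-1},\,O_j,\,\text{the first }\tau_j\text{ bits}),\qquad F_j=(E_j,Y_j,v_j).$$
Fixing $F_j$ fixes certain columns and a prefix of the board, so it imposes a separate condition on each party's input. The inputs are therefore independent given $F_j$. They remain independent if we also fix $O_{j+1}$ and $X_{>j+1}$.

*The next column stays almost fresh.* Let $\eta_j$ be the total variation distance between $(F_{j-1},X_{>j},Y_j)$ and $(F_{j-1},X_{>j},Y')$, where $Y'\sim\nu$ is independent. Then $\eta_1=0$.

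Obtain $(\tilde Y_j,\tilde v_j)$ from $(Y_j,v_j)$ by redrawing the nonzero entries uniformly and recomputing the maximum, leaving the pair unchanged if $O_j=\emptyset$. Redrawing preserves $\nu$. Hence $(F_{j-1},X_{>j},Y_j)$ and $(F_{j-1},X_{>j},\tilde Y_j)$ are within distance $2\eta_j$.

Only non-owners write in phase $j$. So, given $F_{j-1}$, $X_{>j}$ and $O_j$, the bits of that phase are independent of $(Y_j,v_j)$, and also of $(\tilde Y_j,\tilde v_j)$. Thus
$$d_{TV}\big((E_j,X_{>j},Y_j,v_j),\ (E_j,X_{>j},\tilde Y_j,\tilde v_j)\big)\le2\eta_j.\tag{1}$$

Given $E_j$, the pair $(\tilde Y_j,\tilde v_j)$ is independent of $X_{>j}$, and $\tilde v_j$ takes each value with probability at most $s/Q$. For $j<k$, independence of the columns gives
$$\sum_vI(X_{j+1,v};\,E_j,X_{>j+1})\le\mathrm H(E_j)=O(ks\log Q),$$
where $I$ is mutual information and $\mathrm H$ is entropy. So the law of $X_{j+1,\tilde v_j}$ given $(E_j,\tilde Y_j,\tilde v_j,X_{>j+1})$ has expected divergence $O(ks^2\log Q/Q)$ from $\nu$. By Pinsker's inequality, its expected distance from $\nu$ is at most some $\xi=O\big(s\sqrt{k\log Q/Q}\big)$.

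Applying (1) to each of the two tuples that define $\eta_{j+1}$ yields $\eta_{j+1}\le4\eta_j+\xi$. Therefore $\eta_j\le\eta:=4^k\xi$ for all $j$.

*The protocol fails.* If $\tau_k=B$, the output is a function of $E_k$. By (1), the probability that $\tau_k=B$ and the output equals $v_k$ is at most $2\eta+s/Q$.

Call phase $j$ *short* if $\tau_j<\min\{B,\tau_{j-1}+T\}$. This event is determined by $F_j$. If $\tau_k<B$, more than $k/2$ phases are short.

Let $\theta_j$ be the distance from $\nu$ of the law of $Y_j$ given $F_{j-1}$. Since $\mathbb E\theta_j\le\eta$, the probability that some $\theta_j$ exceeds $1/s$ is at most $ks\eta$.

Condition on a value of $F_{j-1}$ with $\theta_j\le1/s$. Each party is then an owner with probability at most $2/s$. Whether party $i$ is the $a$-th distinct writer after $\tau_{j-1}$ depends only on the other parties' inputs, which are independent of its own. So the $a$-th distinct writer is an owner with probability at most $2/s$. Phase $j$ is therefore short with probability at most $2T/s\le2^{-10}$.

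By a union bound over sets of phases, the probability that all $\theta_j\le1/s$ and more than $k/2$ phases are short is at most $2^k\cdot2^{-5k}$. Altogether, the protocol outputs $v_k$ with probability at most
$$16^{-k}+(ks+2)\eta+s/Q .$$
For large $C_1$ this is at most $2^{-k}/4$, a contradiction. More than $Tk/2=\Omega(sd)$ bits are therefore needed. ∎

Linear systems can be solved on a blackboard with $O(s+d^2L)$ bits (Vempala et al., 2020). In the range of Theorem 3.9 with $s\ge d^2L$, linear programs are therefore harder by a factor $\Omega(d)$. In the same range, our randomized protocol is optimal up to a factor $O(\log s)$.

## 4 CONCLUSIONS & FUTURE WORK

In every fixed dimension, linear programming on a blackboard costs $\Theta(s+L)$ bits, and optimization over $s$ convex sets costs $\Theta(s+\log(1/\epsilon))$ separation queries. Both statements hold with or without randomness and for every placement of the constraints.

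Our bounds count communication and queries, and we make no claim about running time. The table in Theorem 3.6 comes from the probabilistic method. A random table almost always meets the cost bound and never causes an error, but we do not have an explicit construction.

Several questions remain in growing dimension. Can a deterministic protocol reduce the coefficient of $s$ from $d^3\log d$ to $d$? Does the $\Omega(sd)$ bound hold for logarithmic $L$? Can a deterministic additive bound be reached when parties answer only membership queries, as classifiers do?
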